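# Memory Bounds for Total Variation Multi-label Problems under Plane Sweeps

Claude

*Autonomous unpublished manuscript*

**Abstract.** Functional lifting minimizes Total Variation energies with arbitrary data terms, using memory proportional to the number $n$ of pixels times the number $L$ of labels. We ask how far this can be reduced on the pixel grid if the data term is read one label at a time. For exact minimization the savings are small. One sweep through the labels requires $\Omega(nL)$ bits. With $p$ sweeps, $\Omega(nL/\kappa)$ bits are required, where $\kappa=p^4\log^3L$ on the 8-connected grid and $\kappa=(8\log L)^{2p}$ on the 4-connected grid. The first bound assumes $n\gg L$, and the others $\sqrt n,L\gg\kappa$. In contrast, for non-negative data, fixed $\varepsilon>0$ and polynomially many labels, a randomized polynomial-time algorithm finds a labeling within a factor $1+\varepsilon$ of the minimal energy in one sweep with memory $n^{1+o(1)}$.

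## 1 Introduction

In a multi-label problem, every pixel of an image receives one of $L$ labels so as to minimize a data term plus a regularizer. For ordered labels and Total Variation (TV) regularization, a global minimizer can be computed whatever the data term. Ishikawa [1] does this with a graph cut. Pock et al. [2] give a continuous counterpart, a convex problem on the product of the image domain and the label range.

One of the main advantages reported in [2] is memory: 54 MB in their example, against 450 to 1500 MB for the graph cut. Both methods, however, store a few numbers for every entry of the *cost volume*, the table of data costs for all pixels and labels. Without regularization this is unnecessary. One sweeps through the labels and remembers the best one at each pixel. Sweeps are also the natural way to access the data in multi-view stereo and depth from focus, where the volume is produced one slice at a time.

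In this paper we study how much of the volume a sweeping algorithm has to remember. We obtain two results.

First, exact minimization has to remember almost all of it. For example, take an 8-connected image with $L$ proportional to its width. Polylogarithmically many sweeps save only a polylogarithmic factor, and memory $nL^{o(1)}$ requires $L^{1/4-o(1)}$ sweeps. This remains true if the output may differ from the minimizer by $L/200$ labels per pixel on average.

Second, the obstacle disappears if only the energy has to be nearly minimal. For non-negative data and $L\le n^{O(1)}$, one sweep selects $n^{o(1)}$ candidate labels per pixel. With probability at least $2/3$, they contain a $(1+\varepsilon)$-optimal labeling.

Section 2 fixes the model and reviews earlier work. Section 3 proves the lower bounds, and Section 4 gives the algorithm. The last section lists open questions.

## 2 The Lifted Approach and Its Memory

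The image is the square $\{0,\dots,W-1\}^2$, with $n=W^2$ pixels, and the label set is $\Gamma=\{0,\dots,L-1\}$. We consider

$$E(u)=\sum_{e=\{x,y\}\in\mathcal E}w_e\,|u(x)-u(y)|+\sum_x\rho(x,u(x)),\qquad \rho\ge0. \tag{1}$$

The edge set $\mathcal E$ contains all pairs of horizontal and vertical neighbors, and any set of diagonal neighbors. The weights $w_e\in[1/4,1]$ are fixed in advance. The grid is *8-connected* if all diagonals are present. We write $\mathrm{TV}(u)$ for the first sum. Logarithms are binary, and $C$ denotes sufficiently large absolute constants.

The forward difference scheme of [2], evaluated on the level sets of a labeling, is also of this form. Indeed, for binary $a,b,c$,

$$\sqrt{(b-a)^2+(c-a)^2}=\tfrac1{\sqrt2}\big(|b-a|+|c-a|\big)+\big(1-\tfrac1{\sqrt2}\big)|b-c|.$$

Our results concern labelings. We make no claim about fractional minimizers of the discretized relaxation.

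**Definition 1.** A *sweep* reads the slices $\rho(\cdot,0),\dots,\rho(\cdot,L-1)$ in this order. A *$p$-sweep algorithm with memory $S$* makes $p$ sweeps, retains at most $S$ bits after each slice, and computes its output from its final state. It may be randomized.

The lower bounds place no limit on computing time. They do use that $\rho$ is accessible only through its slices. They do not apply to an algorithm which, for example, stores two stereo images and recomputes $\rho$ from them.

Earlier work on reducing memory falls into three groups.

- **Exact methods.** For general convex priors, Ajanthan et al. [3] reduce the memory of Ishikawa's method from $O(nL^2)$ to $O(nL)$ numbers. If $\rho$ is convex in the label, (1) reduces to $O(\log L)$ binary problems [4,5], so $O(n)$ numbers and $O(\log L)$ sweeps suffice.
- **Move-making methods.** Expansion moves [6] and fusion moves [7] keep few labels per pixel. For (1), the approximation factor proved in [6] is of order $L$. The hierarchical moves of Kumar and Koller [8] achieve $O(\log L)$.
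- **Reduced label spaces.** Sublabel-accurate lifting [9], constant-space belief propagation [10] and cascaded cost volumes [11] save memory in practice. They have no $(1+\varepsilon)$ guarantee for arbitrary data.

The closest lower bounds we know concern general graphs. Assadi et al. [12] show that a weighted minimum $s$-$t$ cut on $v$ vertices requires $\Omega(v^2/p^5)$ bits in $p$ passes. Krauthgamer and Rika [13] show that representing all cuts between a set of terminals can require exponential size. These constructions choose the graph freely. In (1) the graph and the regularizer are fixed, and only the data term is at our disposal.

## 3 Lower Bounds for Exact Minimization

We first show that the minimizer of (1) can evaluate a circuit. Simulating monotone circuits by flows with geometrically graded weights goes back to Goldschlager et al. [14]. Our circuits operate on labels, which allows a table with $\Omega(L)$ entries to be stored in one pixel and read by $O(\log L)$ others.

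### 3.1 Evaluating Circuits by Minimization

**Definition 2.** A *circuit* is an acyclic directed graph in which each node $v$ has a domain $D_v\subseteq\Gamma$ and one of two types.

- An *up-node* takes the least value in $D_v$ that is at least as large as all its inputs.
- A *down-node* takes the greatest value in $D_v$ that is at most as large as all its inputs.

We use only circuits in which these values exist. Nodes without inputs have depth one.

We consider families of circuits which differ only in their domains. A *layout* of a family assigns to the nodes disjoint sets of pixels, called regions, each connected by edges of $\mathcal E$. Two regions *touch* if an edge joins them. Every node must touch its inputs. Any other two nodes may touch only if a fixed one of them is at least as large as the other throughout the family.

A planar circuit of constant size has a layout in a box of constant size. Draw the regions 4-connected, let them share a side when one node feeds the other, and keep them apart otherwise.

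**Proposition 1.** *Consider a family of circuits of depth $d$ with a layout. For each member there is a data term, with entries of $O(d\log(nL))$ bits, such that (1) has a unique minimizer. This minimizer equals the value of $v$ on the region of $v$, and is zero elsewhere. The slice $\rho(\cdot,\gamma)$ depends on the member only through the set of nodes whose domain contains $\gamma$.*

*Proof:* Let $u^*$ be the labeling described. Give the unused pixels the domain $\{0\}$, and charge every pixel the cost 1 for a label outside its domain.

Consider an edge $\{x,y\}$ that does not lie within one region. We can name its ends so that $u^*(x)\ge u^*(y)$ throughout the family. If the edge joins a node to an input, we use the order required by the type of the node. Add $w_e(u(y)-u(x))$ to the data term. Together with the regularizer, the edge now costs
$$2w_e\max\{u(y)-u(x),0\}.$$
The energy defined so far vanishes at $u^*$. It is at least $1/4$ unless $u$ is *feasible*, meaning that $u$ is constant on regions and respects all domains and all chosen inequalities.

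Let $\eta=1/(16nL)$. At one pixel of each node of depth $j$, add the cost $\eta^j\gamma$ for an up-node and $-\eta^j\gamma$ for a down-node. The sum of these terms varies by at most $1/16$. Hence infeasible labelings are worse than $u^*$ by at least $3/16$.

Let $u\ne u^*$ be feasible, and let $j$ be the least depth at which they differ. All nodes of depth $j$ have correct inputs. None of them is cheaper than in $u^*$, and one is more expensive by at least $\eta^j$. Deeper nodes recover at most $nL\eta^{j+1}=\eta^j/16$.

Thus $u^*$ is optimal by a margin of at least $\eta^d/2$. Add a constant of order $L$ to make all entries non-negative. Rounding them to $O(d\log(nL))$ bits preserves the minimizer. □

### 3.2 One Sweep

**Theorem 1.** *Let $L\ge5$ and $n\ge CL$. A one-sweep algorithm which returns a minimizer of (1) with probability at least $2/3$ needs $\Omega(nL)$ bits, even for data entries of $O(\log n)$ bits.*

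*Proof:* Let $N=\lfloor(L-3)/2\rfloor$. Alice holds tables $f_1,\dots,f_t:\{1,\dots,N\}\to\{0,1\}$. Bob holds $(\nu,a)$ and wants $f_\nu(a)$. This is the index problem, for which a single randomized message must have $\Omega(tN)$ bits [15].

For every $b\in\{1,\dots,N\}$, take a down-node without inputs. Its domain is $\{0,L-1\}$ if $b=a$, and $\{0\}$ otherwise. It feeds a down-node with domain $\{0,2b\}$. These second nodes all feed one up-node $z$ with domain $\Gamma$, so $z=2a$. Finally, $z$ feeds $t$ up-nodes, of which the $\nu$-th has domain $\{2b+f_\nu(b):1\le b\le N\}$. Its value is $2a+f_\nu(a)$.

Lay out $z$ as a comb filling the image, with gaps of constant width. It has $\Omega(n)$ places at which to attach the other nodes, so we can take $t=\Omega(n)$. The depth is four.

By Proposition 1, the last slice depends only on Bob's input, and all other slices depend only on Alice's. Alice runs the algorithm on her slices and sends its state. Bob finishes the sweep and reads off $f_\nu(a)$. □

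### 3.3 Reading a Table

A second sweep would solve the preceding instance. To defeat several sweeps, we use the result of each lookup as the address of the next one, in the other half of the label range.

A bit is *at levels* $(\alpha,\beta)$, with $\alpha<\beta$, if 0 is represented by $\alpha$ and 1 by $\beta$. The *standard levels* are $(0,L-1)$. We need three operations, each planar and of constant size.

1. **Changing levels.** An up-node with domain $\{\alpha,L-1\}$ takes a bit from either $(\alpha,\beta)$ or $(0,L-1)$ to $(\alpha,L-1)$. A down-node with domain $\{0,L-1\}$ or $\{\alpha,\beta\}$ then takes it to the respective levels.
2. **Shifting.** Suppose that $z$ always lies in $\gamma_0+\sigma\mathbb Z$, with $\sigma$ even. Rounding up to $\gamma_0+\sigma/2+\sigma\mathbb Z$, and then up to $\gamma_0+\sigma\mathbb Z$, gives $z+\sigma$. Rounding down twice gives $z-\sigma$.
3. **Shifting conditionally.** If a node $\hat b$ represents the bit $b$ at the standard levels, then $z+\sigma b=\max\{z,\min\{z+\sigma,\hat b\}\}$.

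From now on, $N=2^m$ is the largest power of two with $16N\le L$. The *lower half* of $\Gamma$ consists of the labels below $\lceil L/2\rceil$, and the *upper half* of the others.

**Proposition 2.** *For every $f:\{0,\dots,N-1\}\to\{0,1\}$, a circuit of depth $O(m)$ computes $f(a)$ from the bits of $a$ and their complements, all at the standard levels. It has a layout in an $O(m)\times O(1)$ strip, with the $2m$ inputs on one long side. Only one domain depends on $f$, and this domain lies in a prescribed half of $\Gamma$.*

*Proof:* Let $\gamma_0$ be $0$ or $\lceil L/2\rceil$, and write $a=\sum_i2^ia_i$. Start from the constant $\gamma_0$ and add $4\cdot2^ia_i$ for $i=m-1,\dots,0$. In this order, each addition is a conditional shift. The result $\gamma_0+4a$ feeds an up-node with domain
$$\{\gamma_0+4b+2f(b):0\le b<N\}.$$
Its value is $y_0$, where

$$y_i=\gamma_0+2^{i+1}\big(2\lfloor a/2^i\rfloor+f(a)\big). \tag{2}$$

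We now remove the address, one bit at a time. With $\sigma=2^{i+1}$ and $q=\lfloor a/2^{i+1}\rfloor$ we have
$$y_i=\gamma_0+\sigma\big(4q+2a_i+f(a)\big).$$
Adding $2\sigma(1-a_i)$ gives $\gamma_0+\sigma(4q+2+f(a))$. Rounding up to $\gamma_0+2\sigma\mathbb Z$ gives $\gamma_0+\sigma(4q+2+2f(a))$. Subtracting $2\sigma$ gives $y_{i+1}$.

Finally, $y_m=\gamma_0+2Nf(a)$ is a bit, which we bring to the standard levels. All shifted values lie in $[\gamma_0,\gamma_0+5N]$ and are therefore labels. The circuit is a chain of $O(m)$ planar pieces of constant size, each with at most one side input. □

### 3.4 Several Sweeps

For functions $f_1,\dots,f_k$ from $\{0,\dots,N-1\}$ to itself, define pointers by $a^0=0$ and $a^j=f_j(a^{j-1})$. Bob holds the functions with odd index, and Alice those with even index. The next proposition is the pointer chasing argument of Nisan and Wigderson [16], written out for many instances at once.

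**Proposition 3.** *Take $t$ instances, with all functions independent and uniformly random. Alice and Bob alternately send $k$ messages of $S$ bits, Alice first. Suppose that from these messages one can guess the parity of $a^k$ with success probability at least $0.6$, averaged over the instances. Then*
$$S\ge t\Big(\frac{N}{100k^3}-m\Big).$$

*Proof:* By fixing its random bits, we may assume that the protocol is deterministic. Fix one instance. Let $M_1,\dots,M_k$ be the messages, and put
$$Z_j=(M_1,\dots,M_j,a^1,\dots,a^{j-1}).$$
Fixing $Z_j$ imposes separate conditions on the two players' inputs, so these remain independent. Let $d_j$ be the expected statistical distance between the law of $a^j$ given $Z_j$ and the uniform law. Then $d_1=0$.

The player who holds $f_j$ sends $M_{j+1}$ and does not hold $f_{j+1}$. Given $Z_j$, the pair $(a^j,M_{j+1})$ is therefore independent of $f_{j+1}$. Hence the law of $a^{j+1}$ given $Z_{j+1}$ is the law of $f_{j+1}(b)$ given $Z_j$, taken at $b=a^j$.

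Replacing $a^j$ by a uniform $b$ changes the expected distance by at most $d_j$. Pinsker's inequality and the independence of the entries of $f_{j+1}$ give

$$d_{j+1}\le d_j+\frac1N\sum_b\sqrt{I(f_{j+1}(b);Z_j)}\le d_j+\sqrt{I(f_{j+1};Z_j)/N}. \tag{3}$$

Here $I$ denotes mutual information. We have $I(f_{j+1};Z_j)\le I(f_{j+1};M_1,\dots,M_j)+km$. Since the instances are independent, the first term on the right averages to at most $kS/t$. By concavity, the average of $d_k$ is at most
$$k\sqrt{k(S/t+m)/N}.$$
A guess based on $Z_k$ succeeds with probability at most $1/2+d_k$. So this average is at least $0.1$, which gives the claim. □

**Theorem 2.** *Let $\kappa=p^4\log^3L$ on the 8-connected grid, and $\kappa=(8\log L)^{2p}$ for any other edge set allowed in (1). Assume $W,L\ge C\kappa$. Suppose that, whenever (1) has a unique minimizer $u^*$, a $p$-sweep algorithm returns with probability at least $2/3$ a labeling $u$ with*

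$$\frac1n\sum_x|u(x)-u^*(x)|\le\frac L{200}. \tag{4}$$

*Then it needs $\Omega(nL/\kappa)$ bits. This holds for data entries of $O(p\log L\,\log(nL))$ bits.*

*Proof:* Let $k=2p$. We build a circuit for the parity of $a^k$ from the strips of Proposition 2. Alice's tables lie in the lower half of $\Gamma$, and Bob's in the upper half.

*The 8-connected grid.* Step $j$ consists of $2m$ strips side by side, which compute the bits of $a^j$ and their complements. Above them run $2m$ horizontal wires, carrying the bits of $a^{j-1}$ and their complements. Vertical wires connect these to the outputs of the previous step and to the inputs of the present one. Each wire is the region of a single node.

Horizontal wires use the levels $(0,1)$ and vertical wires the levels $(2,3)$, with changes of level at the junctions. Two wires cross along the two diagonals of a $2\times2$ block. They touch there, which is allowed because the vertical wire always has the larger value. The circuit fits into a rectangle of size $O(m^2)\times O(km)$.

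*Other edge sets.* We avoid crossings by giving every strip its own copies of the circuits for its $2m$ inputs. The strips then form a tree of depth $k$, with constants at the leaves. Stretch each strip so that it lies below its subtrees. The circuit fits into a rectangle of size $O((2m)^k)\times O(k)$.

In both cases the depth is $O(km)$. Enlarge the rectangle by a constant factor, so that it has an unused border and the region of the output node fills at least half of it. Let $A$ be its area. Place $t\ge n/(4A)$ disjoint rectangles in the image, each with its own instance, and apply Proposition 1.

Alice can generate the lower slices and Bob the upper ones. They simulate the algorithm by sending its state after every half sweep. This gives $k$ messages, and the last one determines the output.

Guess each parity by comparing the mean of $u$ over the output region with $(L-1)/2$. A wrong guess contributes at least $A(L-1)/4$ to $\sum_x|u(x)-u^*(x)|$. Under (4), the fraction of wrong guesses is at most $16L/(200(L-1))\le1/10$. The average success probability is thus at least $\frac23\cdot\frac9{10}=0.6$.

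Proposition 3 now gives $S=\Omega(tL/k^3)$, since $N>L/32$ and $L\ge C\kappa$. Substituting $A=O(km^3)$ or $A=O(k(2m)^k)$ completes the proof. □

The proof uses only the number of switches between the two halves of the label range. After doubling $p$, it therefore also covers sweeps in either direction.

## 4 Near-Optimal Labelings in One Sweep

In the instances above, a wrong answer increases the energy only slightly. We now show that, for $L=n^{\Theta(1)}$, this is unavoidable. A *word* holds a label or a sum of data and regularization costs.

**Theorem 3.** *Let $1/\log(nL)\le\varepsilon\le1$. There is a randomized one-sweep algorithm which, for every $\rho\ge0$, returns with probability at least $2/3$ a labeling with $E(u)\le(1+\varepsilon)\min E$. It performs $(nL)^{O(1)}$ arithmetic operations, and its total working memory is*
$$n\cdot2^{O(\varepsilon^{-1/3}\log^{2/3}(nL))}\ \text{words}.$$

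The algorithm passes lists of candidate labels through a chain of filters. It combines randomly shifted subdivisions as in Arora [17], the merge-and-reduce principle [18], and the fusion of proposals [7,8]. The main difficulty is that a labeling may have narrow spikes which reach labels not yet read. We deal with them by an exchange argument.

### 4.1 A Filter for Candidate Labels

Fix integers $T\ge1$ and $r\ge CT$, and put $B=\lceil(nL)^{1/T}\rceil$. The input of a filter is a non-empty list of candidate labels at each pixel, together with their costs. The filter has a scale $\Delta$, and we put $\delta=\Delta/(rB^2)$.

**Cells.** Take nested subdivisions of $\mathbb Z^2$ into squares of side $1,B,B^2,\dots$, up to the largest power of $B$ not exceeding $W$. Shift them by a common uniformly random vector. The *cells* are the largest squares that meet the image, all their descendants, and the image itself. The image is the root, and the largest squares are its children. There are at most $T+2$ levels, and a cell has at most $4B^2$ children.

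**Windows.** A *window* is an interval $J=[c-2^i\Delta,\,c+2^i\Delta]$, with center $c\in\Delta\mathbb Z\cap[0,L]$ and $1\le i\le r+1$.

**Boundary data.** For a square cell $Q$ of side $s$, list in cyclic order the pairs of 8-neighbors with exactly one point in $Q$. There are at most $12s$ of them. Divide the list into at most $r$ arcs of length at most $\lceil12s/r\rceil$.

A *profile* with center $c$ is a function $g$ on this list which is constant on arcs and whose first value is within $3\Delta$ of $c$. We also require that, for some $\sigma\in\{\delta,2\delta,4\delta,\dots\}$ with $\sigma\le\Delta$, its values lie in $\sigma\mathbb Z$ and its variation along the list is at most $2r\sigma$. There are at most $2^{O(r)}\Delta/\delta$ profiles per center. The root has only the empty profile.

**Proposals.** For a set $R$ of pixels in $Q$, put

$$F_R(v)=\sum_{x\in R}\rho(x,v(x))+\sum_{e=\{x,y\}\subseteq R}w_e|v(x)-v(y)|+\sum_{\substack{e=\{x,y\}\\x\in R,\ y\notin Q}}w_e|v(x)-g(e)|. \tag{5}$$

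Given a cell $Q$ with children, a window $J$ and a profile $g$ with the same center, let $A$ be the set of pixels of $Q$ that have a candidate in $J$. The *proposal* for $(Q,J,g)$ is a minimizer of $F_A$ among labelings of $A$ by candidates in $J$.

The filter keeps every candidate used by a proposal. At each pixel it also keeps a cheapest candidate in each bin $[j\delta,(j+1)\delta)$. It discards all others.

Only $2^{O(r)}$ windows meet a given interval of length $\Delta$. Hence the filter keeps at most

$$B^2\,2^{O(r)} \tag{6}$$

candidates per pixel in such an interval.

### 4.2 The Loss of One Filter

**Proposition 4.** *Let $u$ be a labeling by input candidates. The least energy of a labeling by output candidates has expectation at most $E(u)+C(T/r)\,\mathrm{TV}(u)$.*

*Proof:* We divide the image into pieces and replace $u$ on each piece by a proposal.

*Step 1: Variation near cell boundaries.* Extend $u$ to $\{-W,\dots,2W-1\}^2$ by reflection. The *ring* of a square cell $Q$ consists of the points of the pairs in its boundary list. Let $\tau_Q$ be the sum of $|u(x)-u(y)|$ over horizontal and vertical neighbors in the ring, and let $s_Q$ be the side of $Q$. A given pair lies in an expected number $O(1/s)$ of rings of cells of side $s$. Therefore

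$$\mathbb E\sum_Qs_Q\tau_Q\le CT\,\mathrm{TV}(u). \tag{7}$$

Call a cell with children *good* if the values $\tau$ of its children sum to at most $\Delta$. The rings of the children form a connected set. For a good cell $Q$, we can thus choose a window center $c_Q$ such that $|u-c_Q|\le2\Delta$ on all these rings. A good square cell also satisfies $\tau_Q\le\Delta$.

*Step 2: Pieces.* Draw $h\in[2\Delta,2^{r+1}\Delta]$ with density $1/(hr\ln2)$. This variable is used only in the analysis. Assign each pixel $x$ to the good cell $Q\ni x$ nearest the root for which $|u(x)-c_Q|\le h$. If there is none, assign $x$ to its cell of side one. Let $R_Q$ be the set of pixels assigned to $Q$.

By the choice of the centers, the following holds.

$(*)$ If $R_Q$ meets the ring of $Q$, then the parent of $Q$ is not good.

Fix one end $\hat e$ of every edge $e$. For a piece $R$, define $G_R(v)$ as in (5), but with the last sum replaced by
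$$\sum_{e=\{x,y\},\ x\in R,\ y\notin R}w_e|v(x)-u(\hat e)|.$$
The triangle inequality gives $E(v)\le\sum_RG_R(v)$, with equality for $v=u$. It suffices to bound the increase of each $G_R$.

*Step 3: Choice of a profile.* Let $Q$ be a good square cell of side $s$. Fix an end $\hat e$ also for those pairs in its list that are not edges. Along the list, the values $u(\hat e)$ have variation $\tau'\le C\tau_Q$. Let $\sigma$ be the least of $\delta,2\delta,\dots$ with $\sigma\ge\tau'/r$. Then $\sigma\le\delta+2\tau'/r\le\Delta$.

On each arc, let $g$ be the first value of $u(\hat e)$, rounded down to $\sigma\mathbb Z$. The variation of $g$ is at most $\tau'+r\sigma\le2r\sigma$, so $g$ is a profile with center $c_Q$. Moreover,

$$\sum_e|g(e)-u(\hat e)|\le\frac{12s}r\,\tau'+12s\sigma\le C\Big(\frac{s\tau_Q}r+s\delta\Big). \tag{8}$$

*Step 4: Exchange.* For a good cell $Q$, take the window $J$ with center $c_Q$ and half-length in $[h,2h]$. Let $P$ be the proposal for $(Q,J,g)$, defined on $A$, and let $R=R_Q$. Then $u(R)\subseteq J$, so $R\subseteq A$. Let $b_Q$ be the number of edges between $R$ and $Q\setminus R$.

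The labeling equal to $u$ on $R$ and to $P$ on $A\setminus R$ competes with $P$. All terms within $A\setminus R$ cancel in the comparison, and each edge between the two parts costs at most $|J|\le4h$. Hence
$$F_R(P)\le F_R(u)+4h\,b_Q.$$
Thus $P$ is nearly optimal on $R$, although it was computed without knowledge of $R$. Since $|P-u|\le4h$ on $R$, it follows that

$$G_R(P)-G_R(u)\le8h\,b_Q+2\sum_{\substack{e=\{x,y\}\\x\in R,\ y\notin Q}}|g(e)-u(\hat e)|. \tag{9}$$

For a pixel assigned to a cell of side one, use the candidate kept in the bin of $u(x)$. This increases $G_R$ by at most $8\delta$.

*Step 5: Summation.* Consider an edge counted by $b_Q$, with $x\in R_Q$ and $y\in Q\setminus R_Q$. Either $y$ is assigned to an ancestor of $Q$, or $|u(y)-c_Q|>h$. In both cases there is a good cell $Q'$ containing the edge such that $h$ lies between $|u(x)-c_{Q'}|$ and $|u(y)-c_{Q'}|$.

For fixed $Q'$, the expectation of $h$ times the indicator of this event is at most $|u(x)-u(y)|/(r\ln2)$. An edge lies in at most $T+2$ cells and is counted by at most two pieces. Therefore

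$$\mathbb E\sum_Qh\,b_Q\le C(T/r)\,\mathrm{TV}(u). \tag{10}$$

By $(*)$, the last sum in (9) and the errors $8\delta$ occur only for children of cells that are not good. For the children $Q$ of such a cell, with common side $s$, we have
$$\sum_Qs\delta\le4B^2s\delta=\frac{4s\Delta}r\le\frac4r\sum_Qs\tau_Q.$$
By (8), these errors total at most $(C/r)\sum_Qs_Q\tau_Q$. Combining this with (7) and (10) proves the proposition. □

### 4.3 The Algorithm

*Proof of Theorem 3:* Start with all labels as candidates. Apply $T$ filters, with scales $\Delta=B,B^2,\dots,B^T$ and independent shifts. Then minimize (1) over the remaining candidates.

*Accuracy.* Let $E_j$ be the minimal energy after $j$ filters. Since $\rho\ge0$, we have $\mathrm{TV}\le E$. Proposition 4 gives
$$\mathbb E\,E_T\le(1+CT/r)^TE_0.$$
For a suitable $r=O(T^2/\varepsilon)$, this is at most $(1+\varepsilon/3)E_0$. As $E_T\ge E_0$, Markov's inequality gives the required probability.

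*Memory.* The filters run simultaneously, each receiving its candidates in increasing order of label. A window is processed when the input has passed its upper end. A candidate $\gamma$ is handed on or discarded when the input has passed $\gamma+2^{r+2}\Delta$. After the sweep, the buffers are emptied in the same order.

Each filter therefore buffers a label interval of length $2^{O(r)}\Delta$. By (6) for the preceding filter, this interval contains at most $B^32^{O(r)}$ candidates per pixel. The same bound is immediate for the first filter. It also holds for the final lists, because $B^T\ge L$.

*Minimization.* Each proposal, and the final problem, is solved by Ishikawa's cut [1] restricted to the candidates. With $M$ candidates per pixel, the graph has $O(nM)$ nodes and edges. To see this, write
$$|v(x)-v(y)|=\int\big|\mathbf 1_{\{v(x)>\gamma\}}-\mathbf 1_{\{v(y)>\gamma\}}\big|\,d\gamma$$
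and merge the two candidate lists. Each interval between consecutive values contributes at most one edge. A strongly polynomial maximum flow algorithm with linear memory then applies.

The total memory is $nB^32^{O(r)}$ words, and the number of operations is polynomial in $n$, $L$ and $2^r$. Choose $T=\lceil(\varepsilon\log(nL))^{1/3}\rceil$. Then $\log B$ and $r$ are both $O(\varepsilon^{-1/3}\log^{2/3}(nL))$, which is $O(\log(nL))$. □

## 5 Conclusion

We showed that the memory used by functional lifting is close to optimal among exact methods that read a general data term in few sweeps. For polynomially many labels, a fixed relative error in the energy reduces the requirement to $n^{1+o(1)}$, even in one sweep. This algorithm is asymptotic in nature, and we do not expect it to save memory at present image sizes.

Two questions remain. The first is whether the 4-connected grid also requires polynomially many sweeps for exact minimization in nearly linear memory. Our proof of this uses crossing edges, and without them it gives only $\Omega(\log L/\log\log L)$ sweeps. The second is whether a $(1+\varepsilon)$-optimal labeling can be found in one sweep with polylogarithmic memory per pixel.
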